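# Consensus-based Primal-Dual Learning with Sample-Path Safety: The Exact Regret Constant for Ergodic Multi-Agent MDPs with One Regular Constraint

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies networked agents that minimize an average cost under one average constraint, while each agent observes only its own costs. Cui et al. showed that the multipliers of a consensus-based primal-dual method approach a set that is assumed to be stable. We consider a finite process with unknown transitions, deterministic costs, commonly observed states and actions, a strictly feasible constraint, and an irreducible chain under every deterministic policy. First, a tabular distributed algorithm is developed whose multipliers agree in finite time and converge to a global dual maximizer, without a stability hypothesis. Second, its realized running average almost surely exceeds the constraint limit only finitely often. Third, for regular limits, which include all but finitely many, its regret against the centralized optimum is at most $(\kappa+o(1))\ln T$. The explicit constant $\kappa$ is the sum of a price of learning and a price of safety. Fourth, no consistent algorithm whose largest cumulative violation has finite mean achieves a smaller constant, even if it is centralized. A modified algorithm retains safety and logarithmic regret under the weaker chain assumption of Cui et al., with the global optimum of their parametrized problem as the benchmark.**

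***Index Terms*—Reinforcement learning, Constrained Markov decision processes, Multi-agent system, Consensus, Regret lower bound.**

## I. Introduction

Cooperative microgrids (MGs) must reduce their total cost and keep the frequency of voltage violations below a limit. Cui et al. [1] model this task as a constrained multi-agent Markov decision process (CMAMDP) and solve it with distributed reinforcement learning (RL). Their main result [1, Theorems 2 and 3] states that the local multipliers reach consensus and converge to a compact set, provided that this set is asymptotically stable for a limiting ODE.

This result leaves three questions open. Is the limiting multiplier optimal? Does the trajectory that is actually operated respect the limit? How much extra cost is unavoidable if it must?

We answer these questions for finite models with deterministic costs and one strictly feasible constraint, in which every deterministic joint policy induces an irreducible chain. As in [1], states and joint actions are commonly observed, and messages pass through random consensus matrices. The contributions are as follows.

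(i) A distributed algorithm is developed whose multipliers coincide after a time of finite mean and converge to a global dual maximizer (Theorem 1).

(ii) The number of times at which the realized violation frequency exceeds the limit has finite mean. So does the largest cumulative excess (Theorem 2).

(iii) For all but finitely many limits, the best possible regret constant among safe and consistent algorithms is determined and attained (Theorems 3 and 4). With the notation of Section IV,

$$\limsup_{T\to\infty}\frac{R_T}{\ln T}=\sum_{x\notin\mathcal O}\frac{\Delta(x)}{K(x)}+\frac{\lambda^*}{\beta^*}.$$

The second term must be paid even if the model is known. Neither term depends on the network. To our knowledge, this characterization is new even for a single agent. At the remaining limits the regret is $O(\sqrt T)$, and this order cannot be improved in general (Proposition 1).

(iv) Under the weaker chain assumption of [1] and strict feasibility, a modified algorithm is safe and has regret at most $O(\ln T)$ against the global optimum of the parametrized problem (Corollary 1).

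These guarantees concern a new algorithm, not the actor-critic recursion of [1]. It stores tables over joint states and actions and does not use function approximation. No formal privacy guarantee is claimed.

## II. Literature Review

Consensus-based actor-critic learning is developed in [2] and extended to constraints in [1] and [3], where convergence to an equilibrium is studied. Finite-time stationarity bounds are derived in [4]. A distributed natural policy gradient method with stationarity and violation bounds of order $M^{-1/5}$ after $M$ rollouts is developed in [5]. Stationary product policies may have a duality gap [6], which obstructs global guarantees for such methods.

For a single agent in an ergodic constrained MDP, $\tilde O(\sqrt T)$ regret with $\tilde O(1)$ violation is obtained in [7]. A rate of $\tilde O(T^{-1/2})$, up to approximation errors, is obtained for parametrized policies in [8]. Recent bounds are compared in [9]. Faster instance-dependent rates with a generative model are given in [10]. Without constraints, the exact logarithmic constant is due to Burnetas and Katehakis [11], following Lai and Robbins [12]. Our first term is their constant for the Lagrangian cost.

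The closest constrained results concern bandits. An exact constant for known activation costs is given in [13]. Logarithmic regret with random resource consumption is obtained by budget feedback in [14]–[16]. In particular, logarithmic safety buffers are used in [15] and [16], and the $\sqrt T$ effect of zero drift is shown in [15]. These three works do not identify the optimal leading constant.

Several of our tools are classical. Steering a running average with two policies is due to Ma and Makowski [17]. The exponent $\beta^*$ is a controlled version of the adjustment coefficient of ruin theory [18], and we treat it by risk-sensitive policy improvement [19]. Light forced sampling ahead of optimal exploration is used in [20], and consensus weights are tracked and corrected in [21].

In this article, we determine the smallest safe buffer and learn it from data. We also prove that its cost adds to the cost of exploration.

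## III. Nomenclature

### A. Parameters

| Symbol | Meaning |
|---|---|
| $N$, $\bar G$ | Number of agents and constraint limit |
| $\mathcal S$, $\mathcal A=\prod_i\mathcal A^i$ | Finite state and joint action sets |
| $x=(s,a)\in\mathcal X$ | State-action pair; $s$ denotes the state of $x$ |
| $p(x)$ | Law of the next state after $x$ |
| $\Pi$ | Set of deterministic policies $\mathcal S\to\mathcal A$ |
| $t_k=2^k$ | Start of epoch $k\ge3$ |
| $\varepsilon_k$, $L_k$, $f_k$ | $k^{-1/8}$, $\ln k$, and $k\ln2+\sqrt k$ |
| $\mathrm{sp}(h)$ | $\max h-\min h$ |
| $C$ | Positive constant, independent of time, that may depend on the instance and change between lines |

### B. Variables

| Symbol | Meaning |
|---|---|
| $x_t=(s_t,a_t)$ | Pair at time $t$ |
| $n_T(x)$ | Number of times $t<T$ with $x_t=x$ |
| $W_t$ | Communication matrix at time $t$ |
| $V_T$, $R_T$ | Cumulative constraint excess and regret |
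| $V_T^+$, $V_T^-$ | Positive and negative parts of $V_T$ |

## IV. Problem Formulation

### A. The Overall Structure

At time $t$, all agents observe $s_t$, choose their actions, and observe the joint action. Only agent $i$ observes $c^i(x_t)$ and $g^i(x_t)$. The kernel $p$ and the deterministic functions $c^i,g^i$ are initially unknown. Let

$$c=\frac1N\sum_ic^i,\qquad g=\frac1N\sum_ig^i-\bar G.\tag{1}$$

The long-run averages of $c$ and $g$ under a policy $\pi$ are denoted by $J(\pi)$ and $G(\pi)$. The constraint is therefore $G\le0$.

Agent $i$ receives a message from agent $j$ at time $t$ when $W_t(i,j)>0$. Let $\mathcal F_t$ be the history up to the observation of $s_t$. Given $\mathcal F_t$, $a_t$, and $W_t$, the next state has law $p(x_t)$.

**Assumption 1.** *(1.1) Every $\pi\in\Pi$ induces an irreducible chain. (1.2) Some $\pi\in\Pi$ has $G(\pi)<0$.*

**Assumption 2.** *The matrices $W_t$ are nonnegative, $W_t\mathbb 1=\mathbb 1$, and $\mathbb 1^\top\mathbb E[W_t|\mathcal F_t]=\mathbb 1^\top$. For some $\omega\in[0,1)$, the spectral norm of $\mathbb E[W_t^\top(\mathbf I-\mathbb 1\mathbb 1^\top/N)W_t|\mathcal F_t]$ is at most $\omega^2$ for all $t$.*

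Assumption 2 is the network condition of [1], stated conditionally on the past and uniformly in time. No lower bound on the positive weights is needed. Assumption 1.1 is relaxed in Section VI.

### B. The Optimization Problem

Define

$$D(\lambda)=\min_{\pi\in\Pi}\{J(\pi)+\lambda G(\pi)\},\qquad J^*=\max_{\lambda\ge0}D(\lambda).\tag{2}$$

This is the dual problem of [1] with all stationary product policies allowed. The function $D$ is concave and piecewise linear, and it tends to $-\infty$ as $\lambda\to\infty$. Let $\lambda^*$ be its largest maximizer on $[0,\infty)$.

For any cost $\psi$, the optimality equation

$$\min_a\{\psi(x)+p(x)\cdot h-h(s)-\rho\}=0,\qquad s\in\mathcal S,$$

has a solution $(\rho,h)$, and $\rho$ is the least average cost [22, Ch. 8]. From now on, $h$ denotes a solution for $\psi=c+\lambda^*g$. Put

$$\Delta(x)=c(x)+\lambda^*g(x)+p(x)\cdot h-h(s)-J^*\ge0.\tag{3}$$

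Let $\mathcal O=\{x:\Delta(x)=0\}$, and let $\Pi^*$ consist of the policies that use only pairs in $\mathcal O$. Averaging (3) under the stationary law of a policy shows that $\Pi^*$ is the set of minimizers in $D(\lambda^*)$. The one-sided derivatives of $D$ at $\lambda^*$ give

$$\min_{\Pi^*}G<0,\qquad\text{and}\qquad\gamma:=\max_{\Pi^*}G\ge0\ \text{ if }\lambda^*>0.\tag{4}$$

The limit $\bar G$ is called *regular* if no policy in $\Pi^*$ has $G(\pi)=0$. At most $|\Pi|$ limits are not regular. For a regular limit, $\lambda^*$ is the only maximizer of $D$.

### C. Safety and Regret

Let

$$V_T=\sum_{t<T}g(x_t),\qquad Y_T=\sum_{t<T}(c(x_t)-J^*),\qquad R_T=\mathbb EY_T.\tag{5}$$

The realized violation frequency respects the limit at time $T$ exactly when $V_T\le0$. Summing (3) gives, for every algorithm,

$$Y_T=\sum_x\Delta(x)n_T(x)-\lambda^*V_T+M_T+h(s_0)-h(s_T),\tag{6}$$

where $M_T=\sum_{t<T}(h(s_{t+1})-p(x_t)\cdot h)$ is a martingale with bounded increments. Hence no controller with $\limsup\mathbb EV_T/T\le0$ has long-run expected cost below $J^*$, even if it is centralized and history-dependent.

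An algorithm is *safe* on $p$ if $\mathbb E\sup_TV_T<\infty$. It is *consistent* if, with the costs held fixed, on every kernel satisfying Assumption 1,

$$\Pr(Y_T>\delta T)=O(T^{\alpha-1})\quad\text{for all }\delta,\alpha>0.$$

By (6) and the inequalities of Markov and Azuma, this bound follows from safety and the usual requirement that $R_T\le O(T^\alpha)$ for all $\alpha>0$.

We now define the regret constant. For $x\notin\mathcal O$, let

$$K(x)=\inf\{\mathrm{KL}(p(x)\|q):q\cdot h\le p(x)\cdot h-\Delta(x)\}\in(0,\infty],\tag{7}$$

where $q$ ranges over the laws on $\mathcal S$. Let $r_\pi(\beta)$ be the spectral radius of the matrix with rows $e^{\beta g(x)}p(x)$, $x=(s,\pi(s))$. The function $\ln r_\pi$ is convex, with value $0$ and slope $G(\pi)$ at the origin (Appendix A). By (4),

$$\beta^*=\sup\Big\{\beta>0:\min_{\pi\in\Pi^*}r_\pi(\beta)<1\Big\}\in(0,\infty].\tag{8}$$

With $1/\infty=0$, define

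$$\kappa=\sum_{x\notin\mathcal O}\frac{\Delta(x)}{K(x)}+\frac{\lambda^*}{\beta^*}.\tag{9}$$

## V. Distributed RL Algorithm for CMAMDP

This section presents the algorithm, its guarantees, and the matching lower bound.

### A. The Developed Algorithm

In epoch $k$, each agent holds a *table* $(\hat c,\hat g)$ that estimates $(c,g)$, and a *plan* $(\lambda_k,\pi_k^+,\pi_k^-,\beta_k)$. Both were computed in the previous epoch. Initially the table is zero and the plan is arbitrary with $\beta_3=1$. A fixed action is used before $t_3$. All ties are broken by a common deterministic rule, and the agent index is omitted where possible.

*Consensus step.* Let $\xi^i$ list $(c^i(x),g^i(x)-\bar G)$ for the pairs visited before $t_k$, with zeros elsewhere. Starting from $y^i=0$ and $z^i=0\in\mathbb R^N$, each time step in the first half of the epoch performs

$$(y^i,z^i)\leftarrow\sum_jW_t(i,j)\Big[(y^j,z^j)+\big(\tfrac1N-z^j_j\big)(\xi^j,\mathbf e_j)\Big],\tag{10}$$

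where $\mathbf e_j$ is the $j$th unit vector. Agent $j$ transmits only the bracket. In the second half, agent $i$ replaces $y^i$ by the entrywise maximum of $y^i$ and the received $y^j$.

*Critic and dual step.* Let $n(x)$ and $n(x,s')$ be the current visit and transition counts. Let $\hat p(x)$ be the empirical row, chosen arbitrarily if $n(x)=0$. Let $\tilde p(x)=(n(x,\cdot)+1)/(n(x)+|\mathcal S|)$. Write

$$\hat\Delta(x,q)=\hat c(x)+\hat\lambda\hat g(x)+q\cdot\hat h-\hat h(s)-\hat\rho.\tag{11}$$

The triple $(\hat\lambda,\hat\rho,\hat h)$ solves the linear program

$$\max\ \hat\rho+\varepsilon_k\hat\lambda\quad\text{s.t.}\quad0\le\hat\lambda\le L_k,\quad\hat\Delta(x,\tilde p(x))\ge0\ \ \forall x.\tag{12}$$

With $\mathcal Q(x)=\{\tilde p(x)\}\cup\{q:n(x)\mathrm{KL}(\hat p(x)\|q)\le f_k\}$, the plausibly optimal pairs are

$$\hat{\mathcal O}=\Big\{x:\min_{q\in\mathcal Q(x)}\hat\Delta(x,q)\le\varepsilon_k\Big\}.\tag{13}$$

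*Actor step.* Set $\lambda_{k+1}=\hat\lambda$, and consider the policies that use only pairs in $\hat{\mathcal O}$. Among them, $\pi^+_{k+1}$ maximizes the average $\hat G$ of $\hat g$ under $\tilde p$. The pair $(\pi^-_{k+1},\beta_{k+1})$ is obtained by maximizing $\beta\in[0,\ln L_{k+1}]$ over such policies $\pi$ and vectors $u\in[1,L_{k+1}]^{\mathcal S}$, subject to

$$e^{\beta\hat g(x)}\,\tilde p(x)\cdot u\le(1-\varepsilon_{k+1})u(s)\quad\text{for all }x=(s,\pi(s)).\tag{14}$$

The value $\beta=0$ is never feasible. The old plan is kept if (14) is infeasible or the actor step is not reached.

**Algorithm 1** (agent $i$, epoch $k$)

1. Mark the epoch as open. Divide it into *frames* of $k$ steps, the last of which may be shorter.
2. At the start of each frame, if the epoch is open:
   - Perform the **critic and dual step**.
   - Take as the frame's *target* the first pair with $n(x)<\sqrt k$. If there is none, take the first pair in $\hat{\mathcal O}$ with $n(x)<k^2$.
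   - If neither exists, perform the **actor step** and mark the epoch as closed.
3. At each time $t$:
   - If the frame has a target $(s,a)$ and this is its first visit to $s$, play $a^i$. This step is a *probe*.
   - Otherwise compute $\hat V_t=\sum_xn_t(x)\hat g(x)$. Play component $i$ of $\pi_k^-(s_t)$ if $\hat V_t>-f_k/\beta_k$, and of $\pi_k^+(s_t)$ if not.
   - Perform the **consensus step**.
4. At the end of the epoch, take $y^i$ as the new table.

The algorithm needs no horizon, mixing time, multiplier bound, or shared random seed. It steers $V_t$ toward the buffer level $-f_k/\beta_k$. Inequality (14) certifies that excursions from this level up to zero are rare.

### B. Theoretical Results

We begin with three properties of the model.

**Lemma 1.** *Under Assumption 1.1, the following hold.*

*(a) Under any control and after any history, a given state is visited within $|\mathcal S|$ consecutive time steps with probability at least $1/C$.*

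*(b) Suppose $(\rho_1,h_1)$ solves the optimality equation for some cost, and $(\rho_2,h_2)$ solves it with error at most $\delta$ in every state. Then $|\rho_2-\rho_1|\le\delta$ and $\mathrm{sp}(h_2-h_1)\le C\delta$, with $C$ independent of the cost.*

*(c) Changing the costs and rows used by $\pi$ by at most $\delta$, with rows measured in $\ell_1$, changes $J(\pi)$ and $G(\pi)$ by at most $C\delta$.*

*Proof.* See Appendix A. □

We next analyze the consensus step.

**Lemma 2.** *Under Assumption 2, except with probability $Ce^{-2^k/C}$, the tables produced in epoch $k$ are identical and lie entrywise within $4^{-k-1}$ of $N^{-1}\sum_j\xi^j$.*

*Proof.* Recursion (10) preserves $y^i=\sum_jz_j^i\xi^j$. Fix $j$ and put $v_i=1-Nz^i_j$. The vector $v\in[0,1]^N$ starts at $\mathbb 1$. Each step sets $v_j$ to zero and then multiplies by $W_t$.

Let $v^\perp=(\mathbf I-\mathbb 1\mathbb 1^\top/N)v$ and $\Phi(v)=\|v^\perp\|_2+2\,\mathbb 1^\top v$. By Assumption 2, the conditional mean of $\Phi$ after one step is at most

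$$\omega(\|v^\perp\|_2+v_j)+2(\mathbb 1^\top v-v_j)\le\Phi(v)-(1-\omega)(\|v^\perp\|_2+v_j).$$

Moreover, $\Phi(v)\le(2N+1)(\|v^\perp\|_2+v_j)$. Thus $\mathbb E\,\mathbb 1^\top v$ decays geometrically, and Markov's inequality gives the required accuracy after the first half. Taking maxima preserves this accuracy.

For the second half, restart the recursion for $v$ in the analysis. By induction, $v_i<1$ implies that the values of agent $j$ have entered the maximum held by agent $i$. This fails with probability at most $\mathbb Ev_i$. A union bound over $i,j$ completes the proof. □

Let $\underline\beta_k$ be the value of the program that defines $\beta_k$ when $(\hat g,\tilde p,\hat{\mathcal O},\varepsilon_k)$ is replaced by $(g,p,\mathcal O,2\varepsilon_k)$. For $0<\beta<\beta^*$, some $\pi\in\Pi^*$ has $r_\pi(\beta)<1$. Its Perron vector, scaled to have minimum $1$, is feasible for all large $k$. Hence $\liminf_k\underline\beta_k\ge\beta^*$.

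Fix $\underline\beta\in(0,\beta^*)$. Let $k_0$ be a sufficiently large constant, so that in particular $\underline\beta_k\ge\underline\beta$ for $k\ge k_0$. An epoch $k\ge k_0$ is *good* if all agents start it with the same table and plan, and:

- (G1) The table is within $4^{-k}$ of $(c,g)$. Consequently, $|\hat V_t-V_t|\le1$ throughout the epoch.
- (G2) $|\lambda_k-\lambda^*|\le k^{-1/5}$, $\pi_k^\pm\in\Pi^*$, and $G(\pi_k^+)=\gamma$.
- (G3) $\underline\beta_k\le\beta_k\le\ln L_k$, and some $u\in[1,L_k]^{\mathcal S}$ satisfies

$$e^{\beta_kg(x)}p(x)\cdot u\le(1-\varepsilon_k/2)u(s)\quad\text{for all }x=(s,\pi_k^-(s)).\tag{15}$$

Denote this event by $\mathcal G_k$. It belongs to $\mathcal F_{t_k}$.

**Lemma 3.** *Under Assumptions 1 and 2, $\Pr(\mathcal G_k^c)\le C2^{-k}e^{-\sqrt k/2}$.*

*Proof.* See Appendix B. □

**Theorem 1.** *Under Assumptions 1 and 2, there is a random time $\tau$ with $\mathbb E\tau<\infty$ from which all epochs of Algorithm 1 are good. In particular, from $\tau$ on, all local multipliers are equal and both policies in the plan globally minimize $J+\lambda^*G$. The multipliers converge to $\lambda^*$ almost surely.*

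*Proof.* Let $\tau$ be the least $t_k$, $k\ge k_0$, such that epoch $k$ and all later epochs are good. Lemma 3 gives

$$\mathbb E\tau\le t_{k_0}+\sum_{k\ge k_0}2^{k+1}\Pr(\mathcal G_k^c)<\infty.$$

The other claims follow from (G2). □

Theorem 1 is the counterpart of [1, Theorems 2 and 3]. Consensus is exact, the limit is a global dual maximizer, and no stable set is assumed. We now turn to the operated trajectory.

**Lemma 4.** *On $\mathcal G_k$, for $0\le j\le2^k$,*

$$\mathbb E[e^{\beta_kV_{t_k+j}}|\mathcal F_{t_k}]\le k\big(e^{-f_k}+e^{\beta_kV_{t_k}-\varepsilon_kj/4}\big).\tag{16}$$

*Proof.* Let $U_t=e^{\beta_kV_t}u(s_t)$ with $u$ from (G3), and let $\Gamma=L_k^{2+\|g\|_\infty}$. There are three kinds of steps.

- If $\pi_k^-$ is selected, (15) gives $\mathbb E[U_{t+1}|\mathcal F_t]\le(1-\varepsilon_k/2)U_t$.
- If $\pi_k^+$ is selected, then $V_t\le1-f_k/\beta_k$, so $U_{t+1}\le\Gamma e^{-f_k}$.
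- At a probe, $U_{t+1}\le\Gamma U_t$.

Within one frame, let $\tilde U_t=U_t$ if its probe occurred before $t$, and $\tilde U_t=2\Gamma U_t$ otherwise. In all three cases,

$$\mathbb E[\tilde U_{t+1}|\mathcal F_t]\le(1-\varepsilon_k/2)\tilde U_t+2\Gamma^2e^{-f_k}.$$

For a frame starting at $t$ and $j$ at most its length, it follows that

$$\mathbb E[U_{t+j}|\mathcal F_t]\le2\Gamma e^{-\varepsilon_kj/2}U_t+4\Gamma^2e^{-f_k}/\varepsilon_k.$$

For $k\ge k_0$ we have $2\Gamma e^{-\varepsilon_kk/2}\le e^{-\varepsilon_kk/4}\le1/2$. Iterating over the frames yields

$$\mathbb E[U_{t_k+j}|\mathcal F_{t_k}]\le2\Gamma e^{-\varepsilon_kj/4}U_{t_k}+20\Gamma^3e^{-f_k}/\varepsilon_k.$$

Finally, $1\le u\le L_k$, and both $2\Gamma L_k$ and $20\Gamma^3/\varepsilon_k$ are at most $k$ for $k\ge k_0$. □

**Theorem 2.** *Under Assumptions 1 and 2, Algorithm 1 satisfies*

$$\mathbb E\sup_TV_T<\infty,\qquad\mathbb E\,\#\{T:V_T>0\}<\infty.$$

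*Thus, almost surely, the realized violation frequency is at most $\bar G$ at all sufficiently large times.*

*Proof.* See Appendix C. □

**Theorem 3.** *Under Assumptions 1 and 2, Algorithm 1 is consistent and $R_T=O(\sqrt T)$. If $\bar G$ is regular, then*

$$R_T\le(\kappa+o(1))\ln T.$$

*Proof.* See Appendix D. □

The next two results apply to all algorithms, including randomized and centralized ones that know the cost functions.

**Theorem 4.** *Let Assumption 1 hold and let $\bar G$ be regular. Every consistent algorithm that is safe on $p$ satisfies*

$$\limsup_{T\to\infty}R_T/\ln T\ge\kappa.$$

*Every algorithm that is safe on $p$, even one that knows $p$, satisfies $\limsup_TR_T/\ln T\ge\lambda^*/\beta^*$.*

*Proof.* See Appendix E. □

Theorems 2–4 show that Algorithm 1 has $\limsup_TR_T/\ln T=\kappa$ at every regular limit. To first order, distributing the cost information over a network is therefore free.

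Regularity cannot be dropped. For $\pi\in\Pi$, let $w_\pi$ solve the Poisson equation

$$g(x)+p(x)\cdot w_\pi-w_\pi(s)=G(\pi),\qquad x=(s,\pi(s)).\tag{17}$$

**Proposition 1.** *Let Assumption 1 hold. Suppose that $D=J^*$ near some $\lambda>0$, and that a single policy $\pi$ attains $D(\lambda)$. Suppose also that $w_\pi$ is nonconstant on the support of some row used by $\pi$. Then every safe algorithm has $\liminf_TR_T/\sqrt T>0$.*

*Proof.* Since $D$ is flat at $\lambda$, we have $G(\pi)=0$. Let $m_T$ count the deviations from $\pi$ before $T$. Identity (6) also holds with $\lambda$ in place of $\lambda^*$, and its gaps are positive off $\pi$. Safety then gives $R_T\ge\mathbb Em_T/C-C$.

Let $Z_T=\sum_{t<T}(w_\pi(s_{t+1})-p(x_t)\cdot w_\pi)$. By (17), $Z_T\le V_T+Cm_T+C$. Hence $\mathbb E|Z_T|=2\mathbb EZ_T^+\le C\,\mathbb Em_T+C$.

Suppose $T$ is large and $\mathbb Em_T\le\sqrt T$. By Lemma 1(a), the row in the hypothesis is used at least $T/C$ times in expectation, so $\mathbb EZ_T^2\ge T/C$. Azuma's inequality gives $\mathbb EZ_T^4\le CT^2$. By Hölder's inequality, $\mathbb E|Z_T|\ge\sqrt T/C$. Thus $\mathbb Em_T\ge\sqrt T/C$ for all large $T$. □

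## VI. The Modified Algorithm

In [1], irreducibility is required only for a class of product policies $\pi_\theta$. Their local action probabilities are positive and continuous on a compact set $\Theta$. Hence they are all at least $2\zeta$ for some $\zeta>0$. Given such a $\zeta$, we modify Algorithm 1 as follows.

1. The selected action $b^i$ is only *nominal*. Independently of everything else, agent $i$ executes each other action with probability $\zeta$, and $b^i$ otherwise. Let $\varphi(a|b)$ be the law of the executed joint action.
2. Counts, tables, and $\hat V_t$ refer to executed pairs. For a nominal pair $(s,b)$, the quantities $\hat c,\hat g,\tilde p$ and the left side of (14) are the $\varphi(\cdot|b)$-averages of those of the pairs $(s,a)$.
3. There are no probes, $\mathcal Q(x)=\{\tilde p(x)\}$, and the actor step is performed in the first frame.

**Corollary 1.** *Let Assumption 2 hold. Suppose that every $\pi_\theta$ induces an irreducible chain and that some $\pi_\theta$ is strictly feasible. Let $J_\Theta=\min\{J(\pi_\theta):G(\pi_\theta)\le0\}$. Under the modified algorithm, the multipliers agree after a time of finite mean and converge almost surely, the conclusions of Theorem 2 hold, and*

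$$\mathbb E\sum_{t<T}c(x_t)\le TJ_\Theta+O(\ln T).$$

*Proof.* See Appendix F. □

No regularity is needed here. The executed policies need not belong to the parametrized class, and the limiting multiplier is that of the $\varphi$-averaged model. We do not claim an optimal constant for this variant.

## VII. Numerical Example

The following example is evaluated analytically. Two MGs share a state $s\in\{0,1\}$, where $1$ means abnormal voltage. Each MG may provide voltage support at unit cost, so $c^i=a^i\in\{0,1\}$ and $g^i=s$. The next state is abnormal with probability $0.3$, $0.25$, or $0.1$ when zero, one, or two MGs provide support. The limit is $\bar G=0.2$.

Here $D(\lambda)=\min\{0.1\lambda,\ 0.5+0.05\lambda,\ 1-0.1\lambda\}$. Thus $\lambda^*=5$, $J^*=0.5$, and $h(s)=5s$. The set $\mathcal O$ consists of the pairs in which both MGs act alike. The four policies in $\Pi^*$ have violation frequencies $0.1$, $0.125$, $0.25$, and $0.3$, so the limit is regular.

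Each of the four other pairs has $\Delta=0.25$ and $K=\mathrm{KL}(\mathrm{Ber}(0.25)\|\mathrm{Ber}(0.2))\approx0.00738$. The test vector $u(s)=e^{\beta s}$ gives $\min_{\Pi^*}r_\pi(\beta)=e^{-0.2\beta}(0.9+0.1e^\beta)$, so $\beta^*\approx1.51$. Therefore $\kappa\approx135.5+3.3$.

A stationary product policy that uses only $\mathcal O$ must be deterministic, and no such policy has frequency $0.2$. By (6), every feasible stationary product policy has linear regret in this example, whereas Algorithm 1 has logarithmic regret.

## VIII. Conclusion

For finite ergodic CMAMDPs with deterministic costs and one strictly feasible constraint, we developed a distributed algorithm that learns a globally optimal multiplier and is safe along its own trajectory. At regular limits, its regret constant is optimal among safe and consistent algorithms. Several constraints, noisy local costs, and function approximation are not treated here.

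## Appendix A: Standard Facts and Proof of Lemma 1

Besides the inequalities of Azuma, Doob, and Pinsker, we use three facts.

**(F1)** The spectral radius of an irreducible nonnegative matrix is a simple eigenvalue with positive left and right eigenvectors. If the nonzero entries are log-convex in a parameter, so is the spectral radius [23]. Differentiating the simple eigenvalue at $\beta=0$ gives $(\ln r_\pi)'(0)=G(\pi)$.

**(F2)** The successors of the successive visits to $x$ may be taken to be i.i.d. with law $p(x)$. The empirical law $\hat p_{x,n}$ of the first $n$ of them satisfies [24, Theorem 11.2.1]

$$\Pr\big(n\,\mathrm{KL}(\hat p_{x,n}\|p(x))>y\big)\le(n+1)^{|\mathcal S|}e^{-y}.$$

**(F3)** Let two kernels differ only at $x$, with rows $p(x)$ and $q$. Let $\Pr'$ refer to the second kernel. For an event $E$ determined by the first $T$ steps, the chain rule and data processing for relative entropy [24, Ch. 2] give

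$$\mathbb En_T(x)\,\mathrm{KL}(p(x)\|q)\ge\Pr(E)\ln\frac1{\Pr'(E)}-\ln2.$$

*Proof of Lemma 1.* (a) Start from the set containing only the given state. Repeatedly add all states from which every action enters the current set with positive probability. If this stops before reaching $\mathcal S$, the complement is closed under some deterministic policy, contrary to Assumption 1.1. It therefore reaches $\mathcal S$ within $|\mathcal S|-1$ rounds. From each layer, any action leads to an earlier layer with probability bounded below.

(b) Let $w=h_2-h_1$. Let $P_1,P_2$ be the transition matrices of greedy policies for $h_1,h_2$. Subtracting the two equations gives

$$P_1w-w\ge\rho_2-\rho_1-\delta,\qquad P_2w-w\le\rho_2-\rho_1+\delta.$$

Averaging under the two stationary laws yields $|\rho_2-\rho_1|\le\delta$. Hence $w-P_1w\le2\delta$. Stop the chain $P_1$ when it hits a minimizer of $w$. This gives $\mathrm{sp}(w)\le2\delta H$, where $H$ is the largest mean hitting time over $\Pi$.

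(c) Average (17), and its analogue for $c$, under a stationary law of the perturbed chain. □

## Appendix B: Proof of Lemma 3

We show that epoch $k+1$ is good with the required probability when $k$ is large.

*Step 1: Agreement and termination.* By Lemma 1(a), a full frame in which all agents have the same target contains a probe with conditional probability at least $1/C$. Epoch $k$ contains at most $|\mathcal X|k^2$ such probes. By Azuma's inequality, the probability that all its frames have a common target is at most $Ce^{-2^k/(Ck)}$.

The first target rule depends only on the counts, so all agents apply it identically. Apply the preceding bound to epoch $k-2$, then Lemma 2 to epochs $k-1$ and $k$, and then the preceding bound to epoch $k$. Except with probability $Ce^{-2^k/(Ck)}$:

- every pair is visited before $t_{k-1}$;
- the tables of epochs $k$ and $k+1$ are common and satisfy (G1);
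- all agents perform the same actor step in epoch $k$.

By (F2) and Pinsker's inequality, except with probability $k^Ce^{-f_k}$, every $x$ also satisfies

$$n\,\mathrm{KL}(\hat p_{x,n}\|p(x))\le f_k\ \ (n<k^2),\qquad\|\hat p_{x,n}-p(x)\|_1\le k^{-1/3}\ \ (n\ge k^2).$$

The total failure probability has the stated order. We work on these events, at the time of the actor step. Then every pair in $\hat{\mathcal O}$ has $n(x)\ge k^2$.

*Step 2: The critic.* Put

$$\Delta'(x)=c(x)+\hat\lambda g(x)+p(x)\cdot\hat h-\hat h(s)-\hat\rho,\qquad\delta=Ck^{-1/3}(L_k+\mathrm{sp}(\hat h)).$$

If $n(x)\ge k^2$, all laws in $\mathcal Q(x)$ are within $Ck^{-1/3}$ of $p(x)$. If $n(x)<k^2$, then $p(x)\in\mathcal Q(x)$ and $x\notin\hat{\mathcal O}$. Therefore

$$\begin{aligned}&|\Delta'(x)-\hat\Delta(x,q)|\le\delta\ \text{ for all }q\in\mathcal Q(x),&&\text{if }n(x)\ge k^2,\\&\Delta'(x)\ge\varepsilon_k-\delta,&&\text{if }n(x)<k^2.\end{aligned}\tag{18}$$

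Let $\hat D$ be the function (2) for $(\hat c,\hat g,\tilde p)$. In (12), $\hat\rho=\hat D(\hat\lambda)$, and $\hat\lambda$ maximizes $\hat D(\lambda)+\varepsilon_k\lambda$ on $[0,L_k]$. Since $\tilde p$ is positive, any policy attaining $\hat D(\hat\lambda)$ uses only pairs with $\hat\Delta(x,\tilde p(x))=0$. These pairs lie in $\hat{\mathcal O}$.

By (18), $(\hat\rho,\hat h)$ thus solves the true optimality equation for $c+\hat\lambda g$ with error at most $\delta$. An exact solution has span at most $CL_k$, by Lemma 1(b) with $(\rho_2,h_2)=(0,0)$. A second application gives $\mathrm{sp}(\hat h)\le CL_k+C\delta$. For large $k$, we conclude that

$$\mathrm{sp}(\hat h)\le CL_k,\qquad\delta\le Ck^{-1/3}L_k,\qquad|\hat\rho-D(\hat\lambda)|\le\delta.$$

*Step 3: The multiplier.* For large $k$, $\lambda^*\le L_k$. The directional derivative of $\hat D(\lambda)+\varepsilon_k\lambda$ from $\hat\lambda$ toward $\lambda^*$ is nonpositive. Hence some policy $\pi$ attaining $\hat D(\hat\lambda)$ satisfies

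$$(\lambda^*-\hat\lambda)(\hat G(\pi)+\varepsilon_k)\le0.$$

Lemma 1(c) gives $|\hat G(\pi)-G(\pi)|\le Ck^{-1/3}$. Averaging $\Delta'$ under $\pi$ gives $J(\pi)+\hat\lambda G(\pi)\le D(\hat\lambda)+2\delta$. Consequently,

$$\begin{aligned}D(\lambda^*)+\varepsilon_k\lambda^*&\le J(\pi)+\hat\lambda G(\pi)+\varepsilon_k\hat\lambda+(\lambda^*-\hat\lambda)(G(\pi)+\varepsilon_k)\\&\le D(\hat\lambda)+\varepsilon_k\hat\lambda+Ck^{-1/3}L_k.\end{aligned}$$

For large $k$, the function $D(\lambda)+\varepsilon_k\lambda$ has slope at least $\varepsilon_k$ on $[0,\lambda^*)$ and at most $-\varepsilon_k$ beyond $\lambda^*$. Thus

$$|\hat\lambda-\lambda^*|\le Ck^{-5/24}L_k\le(k+1)^{-1/5}.$$

*Step 4: The policies.* Lemma 1(b), now applied to $c+\lambda^*g$, gives $\|\Delta'-\Delta\|_\infty=O(k^{-1/5})=o(\varepsilon_k)$.

If $x\in\mathcal O$, the second case of (18) is impossible, and the first gives $x\in\hat{\mathcal O}$. If $x\in\hat{\mathcal O}$, the first case gives $\Delta(x)\le2\varepsilon_k$, which forces $\Delta(x)=0$ for large $k$. Hence $\hat{\mathcal O}=\mathcal O$. Since $\Pi^*$ is finite, Lemma 1(c) yields $G(\pi^+_{k+1})=\gamma$.

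On $\mathcal O$, the left side of (14) differs from its true value by at most $L_{k+1}^Ck^{-1/3}\le\varepsilon_{k+1}/2$, uniformly over the admissible $\beta$ and $u$. Therefore the solution defining $\underline\beta_{k+1}$ is feasible in (14), and every solution of (14) satisfies (15) with index $k+1$. This proves (G2) and (G3). □

## Appendix C: Proof of Theorem 2

*Step 1: Recovery from earlier epochs.* Let $\mathcal H_k=\mathcal G_k\cap\{V_{t_k}\le2^k/k\}$. On $\mathcal G_k$, (16) and Markov's inequality give

$$\Pr(V_{t_{k+1}}>V_{t_k}^++k^2|\mathcal F_{t_k})\le2ke^{-\underline\beta k^2}.$$

Let $l=k-\lceil2\log_2k\rceil$. If epochs $l,\dots,k$ are good and none has such an increase, then for large $k$,

$$V_{t_k}\le\|g\|_\infty2^l+k^3\le2^k/k.$$

By Lemma 3, $\Pr(\mathcal H_k^c)\le Ck^22^{-k}e^{-\sqrt l/2}$. Hence

$$\sum_k2^k\Pr(\mathcal H_k^c)<\infty.\tag{19}$$

*Step 2: The end of an epoch.* On $\mathcal H_k$, $\beta_kV_{t_k}\le\varepsilon_k2^k/8$ for large $k$. Thus (16) gives $\mathbb E[e^{\beta_kV_{t_{k+1}}}|\mathcal F_{t_k}]\le2ke^{-f_k}$. Since $\underline\beta\le\beta_k\le\ln\ln k$, Jensen's inequality yields, for large $k$,

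$$\mathbb E\big[e^{\underline\beta V_{t_{k+1}}}\mathbf 1_{\mathcal H_k}\big]\le(2ke^{-f_k})^{\underline\beta/\ln\ln k}\le k^{-4}.\tag{20}$$

*Step 3: All times in an epoch.* For $y,z\ge0$ and $\alpha\in(0,1]$, we have $\ln(1+y+z)\le y+z^\alpha/\alpha$. Take $\alpha=\underline\beta/\beta_k$. On $\mathcal G_k$, Jensen's inequality and (16) give, for large $k$,

$$\begin{aligned}\sum_{j<2^k}\mathbb E\big[\ln(1+e^{\beta_kV_{t_k+j}})\big|\mathcal F_{t_k}\big]&\le k2^ke^{-f_k}+\frac k\alpha e^{\underline\beta V_{t_k}}\sum_{j\ge0}e^{-\alpha\varepsilon_kj/4}\\&\le ke^{-\sqrt k}+k^2e^{\underline\beta V_{t_k}}.\end{aligned}$$

By (20), the expectation of the last line on $\mathcal G_k\cap\mathcal H_{k-1}$ is summable in $k$.

For $V>0$, we have $\ln(1+e^{\beta_kV})\ge\max\{\ln2,\underline\beta V\}$. On this event, the displayed sum therefore controls both the number of times with $V_t>0$ in epoch $k$ and the largest $V_t^+$ in that epoch. Off the event, both quantities are at most $C2^k$, and (19) applies. Summing over $k$ proves both claims. □

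## Appendix D: Proof of Theorem 3

Let $t_k\le T<t_{k+1}$, so that $f_k=(1+o(1))\ln T$. By (6),

$$R_T\le\sum_{x\notin\mathcal O}\Delta(x)\mathbb En_T(x)+\lambda^*\mathbb EV_T^-+C.\tag{21}$$

*Step 1: Exploration.* From $\tau$ on, a pair $x\notin\mathcal O$ is used only in probes. Hence $n_T(x)\le\tau+k^2$.

Now let $\bar G$ be regular and fix $0<K'<K(x)$. For $\delta>0$, let $\mathcal C_j$ be the event that $\|\hat p_{x',n}-p(x')\|_1\le\delta$ for all pairs $x'$ and all $n\ge\sqrt j$. By (F2), $\Pr(\mathcal C_j^c)\le Ce^{-\sqrt j/C}$, with $C$ depending on $\delta$.

We claim that, for some $\delta$ and all large $j$, on $\mathcal G_j\cap\mathcal C_j$ the pair $x$ is a target in epoch $j$ only when $n(x)\le f_j/K'$.

Suppose not, and take counterexamples with $\delta\to0$ and $j\to\infty$. Eventually $f_j/K'>\sqrt j$, so $x$ is chosen by the second rule and all counts are at least $\sqrt j$. Thus $\hat p,\tilde p\to p$, and $\hat D\to D$ uniformly on bounded sets. These functions are concave and $D$ has a unique maximizer, so $\hat\lambda\to\lambda^*$.

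The pair $(\hat\rho,\hat h)$ then solves the optimality equation for $c+\lambda^*g$ with error $o(1)(1+\mathrm{sp}(\hat h))$. Lemma 1(b) gives $\hat\rho\to J^*$ and $\mathrm{sp}(\hat h-h)\to0$. In particular, $\hat\Delta(x,\tilde p(x))\to\Delta(x)>0$.

Since $x\in\hat{\mathcal O}$, there must eventually be laws $q$ with $\hat\Delta(x,q)\le\varepsilon_j$ and $\mathrm{KL}(\hat p(x)\|q)\le f_j/n(x)<K'$. A limit point of these laws is feasible in (7). By lower semicontinuity of relative entropy, $K(x)\le K'$, a contradiction.

The claim implies

$$n_T(x)\le\tau+C+f_k/K'+\sum_jj^2\mathbf 1_{\mathcal C_j^c}.$$

Taking expectations and letting $K'\uparrow K(x)$ gives

$$\limsup_T\mathbb En_T(x)/\ln T\le1/K(x).\tag{22}$$

*Step 2: The buffer.* This step is needed only if $\lambda^*>0$, in which case $\gamma\ge0$. Define the deterministic quantity

$$B=1+\max_{k_0\le j\le k}f_j/\underline\beta_j\le(1/\beta^*+o(1))\ln T.$$

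Let $w_t$ be the solution of (17) for the policy $\pi^+$ held by agent 1 at time $t$. Then $Z_T=\sum_{t<T}(w_t(s_{t+1})-p(x_t)\cdot w_t)$ is a martingale with bounded increments.

If $\tau>T$, then $V_T^-\le C\tau$. Otherwise, let $\sigma$ be the least time in $[\tau,T]$ such that $V_t<-B$ for all $t\in[\sigma,T)$. Minimality gives $V_\sigma\ge-B-C\tau$. Every step in $[\sigma,T)$ is a probe or selects $\pi^+$. Summing (17) along the path yields

$$V_T-V_\sigma\ge\gamma(T-\sigma)+Z_T-Z_\sigma-C_1(1+\nu).\tag{23}$$

Here $\nu$ counts the probes and epoch changes in the interval, and $C_1$ does not depend on $k_0$. Since $\nu\le Ck^2$, we always have

$$V_T^-\le C\tau+Ck^2+2\max_{t\le T}|Z_t|.\tag{24}$$

Suppose $\gamma>0$. Frames after $\tau$ have length at least $k_0$, apart from the last frame of each epoch. Hence $\nu\le6+4(T-\sigma)/k_0$. For large $k_0$, the last term in (23) is at most $C+\gamma(T-\sigma)/2$ in absolute value. Thus

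$$V_T^-\le B+C\tau+\sum_{m=1}^T(Z_{T-m}-Z_T-\gamma m/2)^+.$$

By Azuma's inequality, the $m$th summand has mean at most $Ce^{-m/C}$. Therefore

$$\mathbb EV_T^-\le(1/\beta^*+o(1))\ln T\qquad\text{if }\gamma>0.\tag{25}$$

*Step 3: Conclusion.* For a regular limit with $\lambda^*>0$, we have $\gamma>0$. So (21), (22), and (25) give the logarithmic bound.

For any limit, (6) and (24) give

$$Y_T\le C\tau+Ck^2+|M_T|+2\lambda^*\max_{t\le T}|Z_t|.$$

The inequalities of Doob and Markov yield $R_T\le C\sqrt T$ and $\Pr(Y_T>\delta T)=O(1/T)$. Finally, (6) and Theorem 2 give $R_T\ge-C$. □

## Appendix E: Proof of Theorem 4

For a safe algorithm, (6) gives

$$R_T=\sum_{x\notin\mathcal O}\Delta(x)\mathbb En_T(x)+\lambda^*\mathbb EV_T^-+O(1).\tag{26}$$

After division by $\ln T$, we bound the limit inferior of the first term and the limit superior of the second. The two bounds can therefore be added.

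*Step 1: The price of learning.* This step adapts the change of measure in [11], [12]. Fix $x\notin\mathcal O$ with $K(x)<\infty$, and let $q_0$ attain (7). Its support contains that of $p(x)$, and $q_0\cdot h<p(x)\cdot h$. Hence $h$ is nonconstant on its support.

Given $\eta>0$, mix $q_0$ with a small point mass at a minimizer of $h$. This produces $q$ with

$$q\cdot h<p(x)\cdot h-\Delta(x),\qquad\mathrm{KL}(p(x)\|q)\le K(x)+\eta.$$

Let $p'$ be the kernel with row $x$ replaced by $q$, and let $D'$ be its dual function. No transition is removed, and the policies in $\Pi^*$ are unaffected. By (4), $p'$ satisfies Assumption 1.

Consider a policy that uses $x$ in its state and pairs of $\mathcal O$ elsewhere. Averaging (3), with $q$ in place of $p(x)$, shows that $D'(\lambda^*)<J^*$. For $\lambda\ge0$ with $\lambda\ne\lambda^*$, regularity and (4) give

$$D'(\lambda)\le J^*+\min_{\pi\in\Pi^*}(\lambda-\lambda^*)G(\pi)<J^*.$$

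The maximum $J'$ of $D'$ is attained, so $J'<J^*$.

Let $E=\{\sum_{t<T}c(x_t)>T(J^*+J')/2\}$. Under $p$, (6) gives $Y_T\ge M_T-\lambda^*\sup_tV_t-C$, so $\Pr(E)\to1$. Under $p'$, consistency gives $\Pr'(E)=O(T^{\alpha-1})$. Applying (F3) and letting $\alpha,\eta\downarrow0$ yields

$$\liminf_T\mathbb En_T(x)/\ln T\ge1/K(x).\tag{27}$$

This is trivial when $K(x)=\infty$.

*Step 2: A submartingale.* The rest of the proof does not use consistency. We may assume $\lambda^*>0$ and $\beta^*<\infty$. For $\beta>\beta^*$, we claim that $r:=\min_{\Pi^*}r_\pi(\beta)>1$.

If $G(\pi)>0$, convexity gives $\ln r_\pi(\beta)\ge\beta G(\pi)>0$. If $G(\pi)<0$, then $\ln r_\pi$ is negative just to the right of zero and nonnegative on $(\beta^*,\beta)$. Convexity again gives $\ln r_\pi(\beta)>0$. Regularity excludes $G(\pi)=0$, which proves the claim.

Let $u>0$ be the right Perron vector of a minimizing policy. Then

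$$e^{\beta g(x)}p(x)\cdot u\ge r\,u(s)\qquad\text{for all }x\in\mathcal O.\tag{28}$$

Otherwise, switching to an offending pair would give a policy in $\Pi^*$ whose matrix $Q$ satisfies $Qu\le ru$, strictly in one entry. Multiplying by the positive left Perron vector of $Q$ would show that its spectral radius is below $r$.

*Step 3: The price of safety.* If $\limsup R_T/\ln T=\infty$, there is nothing to prove. Otherwise, (26) gives

$$\sum_{x\notin\mathcal O}\mathbb En_T(x)=O(\ln T).\tag{29}$$

Suppose that $\limsup_T\mathbb EV_T^-/\ln T<1/\beta^*$. Choose $0<\alpha_1<\alpha_2$ and $\beta>\beta^*$ such that $\beta\alpha_2<1$ and, for large $T$,

$$\mathbb EV_t^-\le\alpha_1\ln T\qquad\text{for all }t\in[T,2T].$$

Put $\eta=1-\alpha_1/\alpha_2$. By safety, there is a constant $y>0$ with $\Pr(\sup_tV_t\ge y)\le\eta/2$. By Markov's inequality, the event

$$A_t=\Big\{V_t\ge-\alpha_2\ln T,\ \max_{j\le t}V_j<y\Big\}$$

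has probability at least $\eta/2$ for every $t\in[T,2T]$.

Let $m=\lceil\ln T/\ln r\rceil$, and place $\lfloor T/m\rfloor$ disjoint blocks $[t,t+m)$ in $[T,2T)$. For one block, let $\sigma$ be the first $j\ge t$ with $V_j\ge y$ or $x_j\notin\mathcal O$. This is a stopping time for the filtration that includes the current action. By (28), the process $e^{\beta V_j}u(s_j)r^{-(j-t)}$ stopped at $\sigma$ is a submartingale.

On $A_t$, the stopped value of $V$ is at most $y+\|g\|_\infty$. Optional stopping at $\min\{\sigma,t+m\}$ therefore gives

$$T^{-\beta\alpha_2}\le C\big(\Pr(\sigma<t+m|\mathcal F_t)+r^{-m}\big)\qquad\text{on }A_t.$$

Since $r^{-m}\le1/T$, the event $A_t\cap\{\sigma<t+m\}$ has probability at least $T^{-\beta\alpha_2}/C$ for large $T$. The expected number of blocks in which it occurs is thus at least $T^{1-\beta\alpha_2}/(C\ln T)$.

Each such block contains either a pair outside $\mathcal O$ or the first time that $V$ ever reaches $y$. The latter happens in at most one block. By (29), the expected number of such blocks is $O(\ln T)$, a contradiction.

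Hence $\limsup_T\mathbb EV_T^-/\ln T\ge1/\beta^*$. Together with (26) and (27), this proves both statements. □

## Appendix F: Proof of Corollary 1

Let the *nominal model* have the $\varphi$-averaged costs and rows. In this proof, $J^*,\lambda^*,\Delta,\Pi^*$, and $\gamma$ refer to that model.

Its deterministic policies have the same transition graph as $\pi_\theta$, so Assumption 1.1 holds. Each $\pi_\theta$ is realized by the nominal local probabilities $(\pi_\theta^i-\zeta)/(1-|\mathcal A^i|\zeta)$, which are all positive. Thus Assumption 1.2 holds and $J^*\le J_\Theta$. Define $r_\pi(\beta)$ from the $\varphi$-averages of the rows $e^{\beta g(x)}p(x)$. Fact (F1) still applies.

By Lemma 1(a) and $\varphi\ge\zeta^N$, every executed pair has $k^2$ visits before $t_{k-1}$, except with probability $Ce^{-2^k/C}$. With Lemma 2 and (F2), this replaces Step 1 of Appendix B. All nominal rows are then accurate to $Ck^{-1/3}$, so Steps 2–4 apply with only the first case of (18). This gives Lemma 3 and Theorem 1.

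The averaged form of (15) is exactly the conditional expectation bound used in Lemma 4. Hence Lemma 4 and Theorem 2 also hold.

In (6) and (23), add the differences between executed costs and their nominal means to the martingales. The increments remain bounded. No nominal pair with $\Delta>0$ is used after $\tau$, so

$$R_T\le C+\lambda^*\mathbb EV_T^-.$$

If $\lambda^*=0$, the proof is complete. Let $\lambda^*>0$. If $J^*<J_\Theta$, then (24) gives $R_T\le C\sqrt T$, which is dominated by $T(J_\Theta-J^*)$.

It remains to treat $J^*=J_\Theta$. Averaging (3) under an optimal $\pi_\theta$ forces $G(\pi_\theta)=0$. It also forces $\Delta\equiv0$, because the nominal policy has full support. Thus $\Pi^*=\Pi$.

If $\gamma=0$, this fully supported policy would minimize the average of $-g$. All gaps in the optimality equation for $-g$ would then vanish. Every policy would have $G=0$, contrary to strict feasibility. Therefore $\gamma>0$, and (25) completes the proof. □
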